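# Lipschitz Algebraization of Non-Regular Learning Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kullback distance of a non-regular learning machine is an analytic function, whereas the algorithms that calculate its learning coefficient need a polynomial. In general the two are not comparable, even after a $C^1$ change of the parameter. We prove that a bi-Lipschitz change always suffices. Near any point, every real analytic function equals a polynomial up to such a change and a positive factor, with all constants arbitrarily close to 1. On a whole compact parameter set the same holds with an algebraic (Nash) function. Nothing is assumed about the singularities. In particular, every real analytic set germ is ambient bi-Lipschitz equivalent to an algebraic one. For tanh perceptrons of any depth we give the polynomial explicitly.

## 1 Introduction

Let $p(x|w)$ be a learning machine with parameter $w\in R^d$, let $\varphi(w)$ be a prior density, and let $q(x)$ be a true distribution contained in the machine. Put

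$$H(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx,\qquad F^*(n)=-\log\int e^{-nH(w)}\varphi(w)\,dw .$$

For analytic machines, Watanabe [23][24] proved that the stochastic complexity of $n$ samples is $F^*(n)+O(1)$, and that

$$F^*(n)=\lambda\log n-(m-1)\log\log n+O(1). \tag{1}$$

He calculates $\lambda$ and $m$ by resolution of singularities, which is a finite procedure for polynomials. To reach a polynomial, a remark in [23, Section 4] asserts that near each true parameter

$$c_1P(w)\le H(w)\le c_2P(w) \tag{2}$$

for a polynomial $P$ and constants $c_1,c_2>0$. Such reductions are known for particular classes of models [12], and (2) is a hypothesis of the recent exact algorithm in [21].

As it stands, (2) fails for $H=(w_2-e^{w_1})^2$, whose zero set is not algebraic. An example of Whitney [25], recalled in Section 4, shows that no $C^1$ change of the parameter repairs it in general. The question behind the remark therefore remains: can an analytic machine have a singularity whose volumes and distances no polynomial reproduces?

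For a complex isolated singularity, a Taylor polynomial is sufficient [22]. However, the true parameters of hierarchical machines are not isolated. For arbitrary singularities, Mostowski [14] proved that an analytic set germ is homeomorphic to an algebraic one. Bilski, Parusiński and Rond [2] proved that an analytic function germ becomes exactly a polynomial after a homeomorphism, and [1] makes the homeomorphism arc-analytic. These theorems give no Lipschitz bound. A bound matters in learning theory, because a homeomorphism turns $w^2$ into $w^4$ and so changes $\lambda$.

This paper proves (2) for every analytic function after a bi-Lipschitz change of the parameter. To our knowledge this is new even for the zero sets.

## 2 Main Results

A *Nash* function is an analytic function with semialgebraic graph, defined on an open semialgebraic set. We write $\mathrm{Lip}$ for the Lipschitz constant. A map $h$ with $\mathrm{Lip}(h-\mathrm{id})\le\delta<1$ changes all distances by factors between $1-\delta$ and $1+\delta$.

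**Theorem 1** *Let $f_1,\dots,f_r$ be real analytic near a compact set $W\subset R^d$, and let $0<\delta<1$. There are a homeomorphism $h$ of $R^d$ with $\sup|h-\mathrm{id}|\le\delta$ and $\mathrm{Lip}(h-\mathrm{id})\le\delta$, and Nash functions $\tilde f_1,\dots,\tilde f_r$ near $h(W)$, such that*

$$\tilde f_i(h(w))=e^{\theta_i(w)}f_i(w),\qquad|\theta_i(w)|\le\delta\qquad(w\in W,\ 1\le i\le r). \tag{3}$$

**Theorem 2** *Let $f_1,\dots,f_r$ be real analytic near $w_0$, and let $0<\delta<1$. On some neighborhood of $w_0$ there is a map $h$ with $h(w_0)=w_0$ and $\mathrm{Lip}(h-\mathrm{id})\le\delta$ for which (3) holds with polynomials $\tilde f_i$.*

**Remarks.** (i) For $f_1=H$, Theorem 2 gives $e^{-\delta}P(h(w))\le H(w)\le e^{\delta}P(h(w))$.

(ii) Eq.(3) preserves zeros and signs. Hence every real analytic set germ is ambient bi-Lipschitz equivalent to an algebraic one, and every semianalytic germ to a semialgebraic one.

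(iii) Polynomial germs of bounded degree form finitely many classes up to bi-Lipschitz maps and bounded factors [3]. Thus the singularities of all analytic machines form only countably many classes.

For the statistical consequence we use two assumptions.

(A.1) The parameter set $W=\{w\in\Omega;\ \pi_1(w)\ge0,\dots,\pi_l(w)\ge0\}$ is compact, where the $\pi_i$ are analytic in an open set $\Omega$. The prior is zero outside $W$, and on $W$ it equals a function analytic in $\Omega$.

(A.2) $H$ is analytic in $\Omega$ and has a zero in the support of $\varphi$.

Let $\rho_n$ be the probability distribution proportional to $e^{-nH}\varphi\,dw$.

**Corollary** *Assume (A.1) and (A.2), and let $\epsilon>0$. There are a bi-Lipschitz map $h$ with $h(W)$ semialgebraic, a Nash function $\tilde H$, and a Nash prior $\tilde\varphi$ on $h(W)$, such that for every $n\ge0$*

$$|F^*(n)-\tilde F^*(n)|\le\epsilon,\qquad\|h_*\rho_n-\tilde\rho_n\|_{L^1}\le\epsilon .$$

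*In particular, $\lambda$ and $m$ are unchanged.*

These are existence results. Exact thresholds cannot be computed from the Taylor coefficients of a general analytic function [16]. For perceptrons, however, the reduction is effective.

Consider a feed-forward network $\psi(x,w)$ on any acyclic graph, with $K\ge1$ hidden tanh units, biases, and linear outputs. Assume standard Gaussian output noise and a compactly supported input density. For a true parameter $w^*$,

$$H(w)=\tfrac12E_x|\psi(x,w)-\psi(x,w^*)|^2 .$$

As coordinates of $w$ we use the weights and, in place of the bias of unit $j$, its output $\beta_j$ at $x=0$. This is an analytic change of coordinates, inverted unit by unit, and $|\beta_j|<1$ for hidden units. Let $\psi_\alpha(w)$ be the coefficient of $x^\alpha$ in the Taylor series of $\psi$ at $x=0$.

**Theorem 3** *The $\psi_\alpha$ are polynomials with rational coefficients. There is an explicit absolute constant $C$ such that (2) holds with*

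$$P(w)=\sum_{|\alpha|\le 2^{CK^2}}|\psi_\alpha(w)-\psi_\alpha(w^*)|^2,$$

*uniformly for $w$ and $w^*$ in any compact set.*

## 3 Mathematical Structure

Approximating $f=(f_1,\dots,f_r)$ directly may destroy its singularities. We shall write $f=G\circ Z$, where $G$ is Nash and $Z$ is an analytic map transverse to the singularities of $G$. Then we approximate only $Z$.

The use of Popescu's theorem to produce factorizations follows [2] and [6]. Our transversality is a Lipschitz version of that in [7]. The main point is to prove that a transverse factorization exists. Standard facts on semialgebraic sets and Nash manifolds are taken from [4].

### 3.1 Transversality

Let $G=(G_1,\dots,G_r)$ be smooth on an open set $U\subset R^N$. A vector field $v$ near $y$ is *admissible* if it is Lipschitz and $|vG_i|\le C|G_i|$ for all $i$ and some $C$. The values at $y$ of admissible fields form a linear space $T_yG$. A smooth map $Z$ into $U$ is *transverse to $G$ at $w$* if

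$$\mathrm{Im}\,dZ_w+T_{Z(w)}G=R^N .$$

These notions do not depend on smooth coordinates.

We also need a quantitative form. Let $\mathcal E$ be the set of triples $(y,\xi,t)$, with $0<t\le1$, such that the closed ball $B(y,t)$ lies in $U$ and carries a field $v$ satisfying

$$v(y)=\xi,\qquad|v|\le1/t,\qquad\mathrm{Lip}\,v\le1/t,\qquad|vG_i|\le|G_i|/t. \tag{4}$$

Let $e_1,\dots,e_N$ be the standard basis and $D$ a matrix with $N$ rows. The pair $(y,D)$ is *$t$-transverse* if there are vectors $\xi_1,\dots,\xi_N$ with $|\xi_j|\le1/t$ and $(y,e_j-D\xi_j,t)\in\mathcal E$. We denote the corresponding fields by $v_j$.

We call $Z$ $t$-transverse at $w$ if $(Z(w),dZ_w)$ is. This property persists when $t$ decreases, and transversality means that it holds for some $t$. It is stable in the following sense.

**(S)** If $(y,D)$ is $t$-transverse and $|y'-y|+\|D'-D\|\le t/(2N)$, then $(y',D')$ is $t/2$-transverse.

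Indeed, the matrix with columns $D'\xi_j+v_j(y')$ is within $1/2$ of the identity in the $\ell^1$ operator norm. Its inverse has norm at most 2 and gives the required linear combinations of the $\xi_j$ and $v_j$.

The following lifting formula is used three times. Let $\Phi$ be a smooth map into $U$, let $\xi_j$ and $\eta$ be constant vectors in its source, and suppose that $|v_jG_i|\le|G_i|/t$. Let $\Lambda(z)$ be the matrix with columns $d\Phi_z\xi_j+v_j(\Phi(z))$. Where it is invertible, define

$$\mu=\Lambda^{-1}d\Phi\,\eta,\qquad X=\eta-\sum_j\mu_j\xi_j. \tag{5}$$

Then $d\Phi\,X=\sum_j\mu_j\,v_j\circ\Phi$, and therefore

$$|X(G_i\circ\Phi)|\le\frac{\|\mu\|_1}{t}\,|G_i\circ\Phi|. \tag{6}$$

**Lemma 1** *If $\Phi\circ Z$ is transverse to $G$ at $w$, then $Z$ is transverse to $G\circ\Phi$ at $w$.*

*Proof.* Choose $\xi_j\in\mathrm{Im}\,dZ_w$ and admissible $v_j$ so that $\Lambda(Z(w))$ is the identity. For any $\eta$, the field (5) is Lipschitz near $Z(w)$, and by (6) it is admissible for $G\circ\Phi$. Moreover $\eta-X(Z(w))\in\mathrm{Im}\,dZ_w$. ∎

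### 3.2 Transversality is semialgebraic

We use a theorem of Fefferman and Shvartsman [8].

**Finiteness principle.** *For each $N$ there is $\gamma\ge1$ with the following property. Assign a nonempty compact convex subset of $R^N$ to each point of a metric space. If every set of at most $2^N$ points has a selection with Lipschitz constant at most $\ell$, then the whole space has a selection with Lipschitz constant at most $\gamma\ell$.*

Let $G$ be Nash. Define $\mathcal E^*$ like $\mathcal E$, but require only that (4) be solvable on every finite set $\{y,y_1,\dots,y_{2^N}\}\subset B(y,t)$. This is a first-order condition, so $\mathcal E^*$ is semialgebraic. Clearly $\mathcal E\subset\mathcal E^*$.

The pointwise conditions in (4) define compact convex sets. Hence $(y,\xi,t)\in\mathcal E^*$ implies $(y,\xi,t/\gamma)\in\mathcal E$. In particular, the relation $\xi\in T_yG$ is semialgebraic.

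Let $\tau(y,D)$ be the supremum of the $t$ for which $t$-transversality holds with $\mathcal E^*$ in place of $\mathcal E$, or $0$ if there is no such $t$. Then $\tau$ is semialgebraic, and

$$t\text{-transverse}\ \Rightarrow\ \tau\ge t,\qquad\qquad\tau>\gamma t\ \Rightarrow\ t\text{-transverse}.$$

The next two lemmas are proved in the Appendix. The first is a form of the generic Lipschitz triviality of Mostowski and Parusiński [15][17]. The second is an argument of the type used for sufficiency of jets [11].

**Lemma 2** *Let $G$ be Nash on $U$, and let $S$ be the intersection of $U$ with a coordinate subspace. Then $T_yS\subset T_yG$ for all $y\in S$ outside a semialgebraic set of smaller dimension.*

**Lemma 3** *Let $\Phi_0(u,a)$ be a smooth map into $U$, defined near $(0,a^*)$. Suppose that it is $|u|^L$-transverse to $G$ wherever $u\ne0$, for an integer $L\ge1$. Put $k=2L+1$ and*

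$$\Phi(u,a,b)=\Phi_0(u,a)+\sum_{|\alpha|=k}b_\alpha u^\alpha\qquad(b_\alpha\in R^N).$$

*Then $T_{(0,a^*,0)}(G\circ\Phi)$ contains every $b$-direction.*

### 3.3 Existence of a transverse factorization

A *factorization* of $f$ is a pair $(G,Z)$ with $f=G\circ Z$ near $W$. Here $G$ is Nash on some $U\subset R^N$, and $Z$ is an analytic map from a neighborhood of $W$ to $U$. One example is $(\mathrm{id},f)$.

**Proposition** *There is a factorization in which $Z$ is transverse to $G$ at every point of $W$.*

Enlarge $W$ to a finite union of closed cubes, and let $A$ be the ring of germs of analytic functions along $W$. We need two known facts.

**(F1)** The ring $A$ is Noetherian [9]. Its maximal ideals are the points of $W$, with formal power series rings as completions, so $A$ is regular. It satisfies the Jacobian criterion [13, §30]: if $\mathfrak p$ is prime and $u_1,\dots,u_c\in A$ form a regular system of parameters of $A_{\mathfrak p}$, then some $c\times c$ minor of $(\partial u_i/\partial w_j)$ is not in $\mathfrak p$.

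**(F2)** Given $g_1,\dots,g_l\in A$, there are Nash functions $\hat g_i$ on some $U'\subset R^{N'}$ and an analytic map $Z'$ from a neighborhood of $W$ to $U'$ such that $g_i=\hat g_i\circ Z'$. Moreover, every real polynomial relation among the $g_i$ holds identically among the $\hat g_i$.

To obtain (F2), we use Popescu's theorem [19] that a regular Noetherian $R$-algebra is a filtered colimit of smooth $R$-algebras. The inclusion $R[g_1,\dots,g_l]\to A$ thus factors through a smooth algebra. The real points of that algebra form a Nash submanifold $V$ of some $R^{N'}$, and we get an analytic map $Z'$ into $V$ and polynomial functions $\hat g_i$ on $V$. Compose these functions with a Nash retraction $U'\to V$.

*Proof of the Proposition.* Let $I(G,Z)$ be the ideal of elements of $A$ that vanish at all non-transverse points in some neighborhood of $W$. It is radical. Since $A$ is Noetherian, we can choose $(G,Z)$ so that $I=I(G,Z)$ is maximal among these ideals. We must show that $I=A$.

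Suppose not, and let $\mathfrak p$ be a minimal prime over $I$. Then $IA_{\mathfrak p}=\mathfrak pA_{\mathfrak p}$, so $I$ contains a regular system of parameters $u=(u_1,\dots,u_c)$ of $A_{\mathfrak p}$. If $c=0$, the statements below about $u\ne0$ are vacuous. We construct a factorization with a larger ideal.

*Step 1. The order $k$.* On a compact semialgebraic neighborhood $W'$ of $W$, the map $Z$ is transverse wherever $u\neq0$. Consider

$$t\mapsto\inf\{\tau(Z(w),dZ_w);\ w\in W',\ |u(w)|\ge t\}\qquad(t>0),$$

with the empty infimum taken as 1. This function is subanalytic, and it is positive by (S) and compactness. By Łojasiewicz's inequality it exceeds a power of $t$ for small $t$.

Hence there is an integer $L_0\ge1$ such that $Z$ is $|u|^{L_0}$-transverse at the points of $W'$ where $|u|$ is small and nonzero. Put $L=L_0+2$ and $k=2L+1$.

*Step 2. The variety of jets.* Let $J\notin\mathfrak p$ be a minor given by (F1), and let $s$ be the $d-c$ coordinates of $w$ not used in it. Where $J\ne0$, the functions $(u,s)$ are local coordinates. The partial derivatives $\partial_{u_i}$ in these coordinates are commuting derivations of $A[1/J]$ and of $A_{\mathfrak p}$. Define

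$$\zeta=(\zeta_\alpha)_{|\alpha|\le k},\qquad\zeta_\alpha=\partial_u^\alpha Z/\alpha!\,.$$

Take variables $a=(a_\alpha)_{|\alpha|\le k}$ with $a_\alpha\in R^N$. Let $\mathfrak q$ be the prime ideal of all $Q\in R[a]$ with $Q(\zeta)\in\mathfrak pA_{\mathfrak p}$, and let $Q_1,\dots,Q_\nu$ generate it.

Let $S$ be the set of nonsingular real points of the variety of $\mathfrak q$ for which $a_0\in U$. It is empty or a Nash manifold of dimension $\dim R[a]/\mathfrak q$. On $R^c\times S$ put

$$\Phi_0(u,a)=\sum_{|\alpha|\le k}a_\alpha u^\alpha,$$

and define $\Phi$ as in Lemma 3. We regard $d\Phi_0$ as a matrix by composing it with the orthogonal projection onto $R^c\times T_aS$.

Let $\varepsilon(a)$ be the supremum of the $\varepsilon\in[0,1]$ such that $\tau(\Phi_0,d\Phi_0)\ge|u|^{L_0+1}$ at $(u,a)$ whenever $0<|u|<\varepsilon$. This is a semialgebraic function on $S$. Outside a semialgebraic set $E\subset S$ of smaller dimension, it is continuous and

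$$T_{(0,a,0)}(G\circ\Phi)\supset 0\times T_aS\times0. \tag{7}$$

The inclusion is Lemma 2, applied in finitely many Nash charts of $S$.

By dimension, some polynomial $Q_0\notin\mathfrak q$ vanishes on $E$ and on the singular points of the variety. By the definition of $\mathfrak q$, the element $Q_0(\zeta)$ is a unit of $A_{\mathfrak p}$.

*Step 3. A new factorization.* Fact (F2) does not preserve derivatives, so we record the jet by polynomial identities. For $\chi\in A_{\mathfrak p}$ put

$$\sigma(\chi)=\sum_{|\beta|\le k}\frac{(-u)^\beta}{\beta!}\,\partial_u^\beta\chi,\qquad\bar\zeta_\alpha=\sigma(\zeta_\alpha).$$

By Leibniz's rule, $\sigma$ is an $R$-algebra homomorphism modulo $(u)^{k+1}$. Also $\sigma(u_i)=0$. Since $Q_i(\zeta)\in(u)$ for $i\geq1$, we get $Q_i(\bar\zeta)\in(u)^{k+1}$.

In the sum $\sum_\alpha\bar\zeta_\alpha u^\alpha$, the terms with $1\le|\alpha+\beta|\le k$ cancel by the binomial theorem. Thus there are $\omega_\alpha\in A_{\mathfrak p}^N$ and $\omega_{i\alpha}\in A_{\mathfrak p}$ with

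$$Z=\sum_{|\alpha|\le k}\bar\zeta_\alpha u^\alpha+\sum_{|\alpha|=k+1}\omega_\alpha u^\alpha,\qquad Q_i(\bar\zeta)=\sum_{|\alpha|=k+1}\omega_{i\alpha}u^\alpha\quad(1\le i\le\nu). \tag{8}$$

Choose $g\in A\setminus\mathfrak p$ so that these elements and identities are defined over $A[1/g]$, and so that $J$ and $Q_0(\zeta)$ are units there. Apply (F2) to $g$, $Z$, $u$ and the numerators of $\bar\zeta$ and $\omega$.

We obtain a map $Z'$, Nash maps $\hat g,\hat Z,\hat u$ on $U'$, and Nash maps $\hat\zeta,\hat\omega$ on $\{\hat g\ne0\}$. They satisfy (8) on $\{\hat g\ne0\}$, and their compositions with $Z'$ are $g,Z,u,\bar\zeta,\omega$. Replace $U'$ by $\hat Z^{-1}(U)$ and put $G'=G\circ\hat Z$.

Then $(G',Z')$ is a factorization. By Lemma 1 it is transverse wherever $(G,Z)$ is.

*Step 4. It is also transverse where $u=0$ and $g\ne0$.* Let $w$ be such a point, sufficiently near $W$, and put $a^*=\zeta(w)=\bar\zeta(w)$. By (8), $a^*$ lies on the variety of $\mathfrak q$. Since $Q_0(a^*)\ne0$ and $a_0^*=Z(w)\in U$, we have $a^*\in S\setminus E$. In the same way, in the coordinates $(u,s)$ near $w$, the analytic map $a(s)=\zeta(0,s)$ takes values in $S$.

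By Taylor's formula, $Z(u,s)-\Phi_0(u,a(s))$ and its first derivatives are $O(|u|^k)$. By Step 1, (S) and the chain rule, $\Phi_0$ is $C^{-1}|u|^{L_0}$-transverse at $(u,a^*)$ for some $C$ and all small $u\ne0$. Therefore $\varepsilon(a^*)>0$.

By continuity, $\varepsilon$ has a positive lower bound near $a^*$. Hence, in a chart of $S$, the map $\Phi_0$ is $|u|^L$-transverse at all points near $(0,a^*)$ with $u\ne0$. Lemma 3 and (7) now give

$$T_{(0,a^*,0)}(G\circ\Phi)\supset\{\text{tangent vectors with zero }u\text{-component}\}. \tag{9}$$

Near $a^*$, the manifold $S$ is defined by some of the $Q_i$, with independent differentials. So there is a smooth local retraction $\varpi$ onto $S$ such that $a-\varpi(a)$ is a combination of $Q_1,\dots,Q_\nu$ with smooth coefficients.

By (8), near $Z'(w)$ the components of $\hat Z-\Phi_0(\hat u,\varpi(\hat\zeta))$ lie in the ideal $(\hat u)^{k+1}$ of smooth functions. We may therefore write this difference as $\sum_{|\alpha|=k}b_\alpha\hat u^\alpha$, with smooth $b_\alpha$ that vanish at $Z'(w)$. That is,

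$$\hat Z=\Phi\circ\Psi,\qquad\Psi=(\hat u,\ \varpi\circ\hat\zeta,\ b),\qquad\Psi(Z'(w))=(0,a^*,0).$$

The first component of $\Psi\circ Z'$ is $u$, which is a submersion at $w$. By (9), $\Psi\circ Z'$ is transverse to $G\circ\Phi$ at $w$. By Lemma 1, $Z'$ is transverse to $G\circ\Phi\circ\Psi=G'$ at $w$.

Finally, Step 3 shows that $I(G',Z')\supset I$ and that the non-transverse points of $(G',Z')$ near $W$ satisfy $u=0$. By Step 4 they also satisfy $g=0$. Thus $g\in I(G',Z')\setminus I$, contrary to the choice of $I$. ∎

### 3.4 Proof of Theorem 1

Take $(G,Z)$ from the Proposition. Let $Z_1$ be a polynomial map within $\kappa$ of $Z$ in the $C^2$ norm on a compact neighborhood of $W$. Put

$$\Phi(w,t)=Z(w)+t\,(Z_1(w)-Z(w))\qquad(0\le t\le1).$$

Cover $W$ by finitely many small balls, each with vectors $\xi_j$ and admissible fields $v_j$ for which the matrix with columns $dZ\,\xi_j+v_j\circ Z$ is close to the identity. These choices do not depend on $Z_1$.

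For small $\kappa$, apply (5) on each ball with $\eta=\partial/\partial t$. The matrix $\Lambda^{-1}$ is uniformly bounded and uniformly Lipschitz, and $d\Phi\,\eta=Z_1-Z$. Hence $|\mu|$ and $\mathrm{Lip}\,\mu$ are $O(\kappa)$.

Glue the fields $X-\partial/\partial t$ with fixed smooth cutoffs whose sum is 1 on a neighborhood of $W$. We obtain a compactly supported field $Y(w,t)$ in the $w$-directions, with $|Y|$ and $\mathrm{Lip}\,Y$ of order $O(\kappa)$. On that neighborhood, (6) gives

$$|(\partial_t+Y)(G_i\circ\Phi)|\le C\kappa\,|G_i\circ\Phi| .$$

Let $h$ be the flow of $Y$ from time 0 to time 1. By Gronwall's inequality, $\sup|h-\mathrm{id}|$ and $\mathrm{Lip}(h-\mathrm{id})$ are $O(\kappa)$.

For small $\kappa$, trajectories starting in $W$ stay in the neighborhood. Along them $G_i\circ\Phi$ changes by a factor between $e^{-C\kappa}$ and $e^{C\kappa}$. This proves (3) with the Nash map $\tilde f=G\circ Z_1$. ∎

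*Proof of the Corollary.* Apply Theorem 1 to $H$, the $\pi_i$ and the analytic function that gives $\varphi$, on a compact neighborhood of $W$. For small $\delta$, the set $h(W)$ is defined by $\tilde\pi_i\ge0$ inside a fixed semialgebraic neighborhood of $W$. It is therefore semialgebraic. Normalize $\tilde\varphi$ on it.

The Jacobian of $h$ is $e^{O(\delta)}$ almost everywhere. So the density $e^{-n\tilde H}\tilde\varphi$ pulls back to $\exp(-ne^{\theta}H+O(\delta))\,\varphi$, where $|\theta|\le\delta$. This differs from $e^{-nH}\varphi$ by at most $C\delta\,e^{-nH/2}\varphi$.

By (1), $\int e^{-nH/2}\varphi\le C'\int e^{-nH}\varphi$ for all $n$. The relative $L^1$ error is thus $O(\delta)$ uniformly in $n$, and both estimates follow. ∎

## 4 Construction of Polynomials

### 4.1 Proof of Theorem 2

Apply Theorem 1, with a smaller $\delta$, to a ball around $w_0$. Translate so that $h(w_0)=w_0$. It remains to replace the nonzero Nash germs $\tilde f_i$ by polynomials. We use the projection argument of [5][2].

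By the Artin–Mazur theorem [4, §8.4], the $\tilde f_i$ are polynomial functions $p_i$ on an irreducible $d$-dimensional variety $V\subset C^N$ defined over $R$, read in a Nash chart at a nonsingular real point. Take this point as the origin. A generic real linear map $\ell:C^N\to C^d$ has three properties:

1. It is finite on $V$.
2. It is a local isomorphism on $V$ at $0$.
3. Its kernel meets $V\cap\{\prod p_i=0\}$ at most in $0$.

The third holds because the cone over this set has dimension at most $d$.

The norm $P_i(y)=\prod_{z\in V,\ \ell(z)=y}p_i(z)$, defined first for generic $y$, is a real polynomial. Near $y=0$ one factor is the given germ. The product of the others is bounded and bounded away from zero, so it extends to an analytic unit.

Thus $\tilde f_i$ equals $P_i$ up to an analytic unit and an analytic change of coordinates common to all $i$. After an affine change and a scaling of each $P_i$, this coordinate change is tangent to the identity at $w_0$ and the units equal 1 there. Shrinking the neighborhood proves the theorem. ∎

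### 4.2 Proof of Theorem 3

We bound an order of vanishing by counting complex zeros, an idea familiar from [20].

Let $o_j$ be the output of hidden unit $j$ minus $\beta_j$, and let $o_i=x_i$ for input units. With weights $c_{ji}$, the addition formula gives

$$z_j=\sum_ic_{ji}o_i,\qquad o_j=\frac{(1-\beta_j^2)\tanh z_j}{1+\beta_j\tanh z_j}. \tag{10}$$

An output unit returns $\beta_j+z_j$. All $z_j$ vanish at $x=0$. Hence, by induction along the graph, the $\psi_\alpha$ are polynomials over the rationals.

Both $H$ and $P$ are nonnegative analytic functions of $(w,w^*)$. By the curve selection lemma, it suffices to show that they have the same order along every analytic arc $(w(s),w^*(s))$. Put

$$\Delta(x,s)=\psi(x,w(s))-\psi(x,w^*(s)).$$

If $\Delta\equiv0$, both functions vanish on the arc. Otherwise $\Delta=s^l(g(x)+O(s))$ with $g$ analytic and not identically zero, and $H$ has order $2l$. So does $P$, provided $g$ has a nonzero Taylor coefficient of degree at most $2^{CK^2}$.

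Fix an output component and a real vector $\xi$ such that $g(t\xi)$ has finite order $\nu$ at $t=0$. We may assume $\nu\ge1$. Take a complex disc around $t=0$ on which, for small $s$, both networks are holomorphic and all $|z_j|<\pi/8$. For a small real $c\ne0$, the equation $g(t\xi)=c$ has $\nu$ simple roots in the disc. So does $\Delta(t\xi,s)=cs^l$ for small $s\ne0$.

Write the last equation as a system in the complex unknowns $t,z_j,o_j$ of the two networks. It consists of linear equations and the $2K$ equations

$$o_j\{(1+\beta_j)e^{2z_j}+1-\beta_j\}=(1-\beta_j^2)(e^{2z_j}-1).$$

The unknowns $z_j,o_j$ are solved successively in terms of $t$, so the $\nu$ simple roots give nondegenerate solutions. The real and imaginary parts form $8K+2$ equations in $8K+2$ real unknowns. They have degree at most 3 in these unknowns and in $e^{2\mathrm{Re}\,z_j}$, $\cos(2\,\mathrm{Im}\,z_j)$ and $\sin(2\,\mathrm{Im}\,z_j)$.

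Khovanskii's theorem [10, §1.4] applies to square systems of degrees $m_i$ in the unknowns, $k$ exponentials, and $k$ pairs of sines and cosines of linear forms. In the region where the angles lie in $(-\pi/2,\pi/2)$, it bounds the number of nondegenerate solutions by

$$2^{2k^2}\Big(\sum_im_i+k+1\Big)^{2k}\prod_im_i .$$

With $k=2K$ this gives $\nu\le2^{CK^2}$. ∎

**Remark.** Eq.(10) computes $P$ in finitely many steps. When the coordinates of $w^*$ are algebraic numbers, the resolution algorithm of [23] therefore applies to perceptrons of any depth.

**Example.** We show, following Whitney [25], that $h$ in Theorems 1 and 2 cannot in general be a $C^1$ diffeomorphism. Let $q$ be the standard normal density, and let $p(x|w)$ be normal with variance 1 and mean

$$f(w)=w_1w_2\,(w_1-w_2)\,(w_1-(2+w_3)w_2)\,(w_1-3e^{w_3}w_2).$$

Then $H=f^2/2$. Near the origin, the true parameters form five surfaces through the $w_3$-axis. Suppose that a $C^1$ diffeomorphism carries this set to a semialgebraic one.

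The image of the axis is the set of points where the tangent cone is not a plane, so it is a semialgebraic curve. Along it the tangent cone consists of five planes through a line. Their pairs of cross-ratios, over all points and all orderings, form a semialgebraic set of dimension at most 1.

Cross-ratios are preserved by the derivative of the diffeomorphism. This set therefore contains an arc of the curve $(2+t,\,3e^t)$, which is impossible because $e^t$ is transcendental.

## 5 Conclusion

Every singularity of an analytic learning machine is a polynomial singularity, up to an arbitrarily small relative distortion of distances, volumes and the Kullback distance. The change of parameter can be chosen bi-Lipschitz, but in general not $C^1$. For tanh perceptrons the polynomial is explicit. We have not shown that $h$ can be chosen subanalytic, or that a single polynomial can replace the Nash function on the whole parameter set.

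## Appendix

*Proof of Lemma 2.* By Section 3.2, the exceptional set is semialgebraic. Suppose that it has interior in $S$. Then there are a coordinate vector $\xi$ of $S$ and a relatively compact open set $O\subset S$ such that $\xi\notin T_yG$ for all $y\in O$.

For these $y$ and all small $t$, we have $B(y,t)\subset U$ and $(y,\xi,t)\notin\mathcal E^*$. Put $y_0=y$. By semialgebraic choice there are semialgebraic maps $y_j(y,t)\in B(y,t)$, for $1\le j\le2^N$, such that (4) has no solution on $\{y_0,\dots,y_{2^N}\}$.

Consider the finitely many bounded semialgebraic functions of $(y,t)$ given by the coordinates of $y_j-y_{j'}$ and by the $G_i(y_j)$. We apply Puiseux's theorem with parameters [18]. After shrinking $O$ to a closed ball and restricting to small $t$, each such function $\chi$ is either identically zero or of the form

$$\chi(y,t)=t^{\kappa}\,\omega(y,t^{1/\nu}),$$

where $\omega$ is analytic and nonzero up to $t=0$. In both cases $|\partial_\xi\chi|\le C|\chi|$, with $C$ independent of $t$.

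Define $v(y_j)=\partial_\xi y_j$. Then

$$v(y_0)=\xi,\qquad|v(y_j)-v(y_{j'})|\le C|y_j-y_{j'}|,\qquad|v(y_j)\cdot\nabla G_i(y_j)|\le C|G_i(y_j)| .$$

The middle inequality shows that $v$ is well defined and that $|v|\le1+Ct$. For small $t$, this $v$ solves (4), a contradiction. ∎

*Proof of Lemma 3.* Let $\eta$ be a coordinate vector in the $b$-directions, and let $D$ be the derivative of $\Phi$ in $(u,a)$. Both $\Phi-\Phi_0$ and $D-d\Phi_0$ are $O(|u|^{k-1})$, and $k-1>L$. By (S), at every point $z$ near $(0,a^*,0)$ with $u\ne0$, the pair $(\Phi(z),D(z))$ is $t$-transverse with $t=|u|^L/2$.

Take the corresponding $\xi_j$ and $v_j$, and work on the ball of radius $\kappa t$ around $z$, where $\kappa$ is a small constant. On this ball $|u|$ varies by a bounded factor, $\Lambda$ is within $1/2$ of the identity, and $\mathrm{Lip}\,\Lambda=O(1/t)$. The vector $d\Phi\,\eta$ is a monomial of degree $k$ in $u$ times a basis vector. Hence, in (5),

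$$|\mu|=O(|u|^k),\qquad\mathrm{Lip}\,\mu=O(|u|^k/t),\qquad|X-\eta|=O(|u|^k/t),\qquad\mathrm{Lip}\,X=O(|u|^k/t^2).$$

The radius $\kappa t$ is a Lipschitz function of $z$ with a small constant. Whitney's construction therefore gives a partition of unity on $\{u\ne0\}$ subordinate to such balls, with bounded overlap and gradients $O(1/t)$.

The glued field $X$ satisfies $|X-\eta|=O(|u|^{L+1})$, and its local Lipschitz constant is $O(|u|^k/t^2)=O(|u|)$. By (6), it also satisfies $|X(G_i\circ\Phi)|\le C|G_i\circ\Phi|$.

Put $X=\eta$ on $\{u=0\}$. The inequality holds there too, because $d\Phi\,\eta=0$. The extended field is continuous. A segment either lies in $\{u=0\}$ or meets it at most once, so the field is Lipschitz on a convex neighborhood of $(0,a^*,0)$. It is thus admissible, and its value at that point is $\eta$. ∎
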